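# Policy Gradient from One Trajectory without Excitation Conditions: The Optimal Exponent for Analytic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent controls an unknown deterministic system in continuous time, drawing one of finitely many actions from a stochastic policy at each of $N$ time-steps. Munos (2006) showed that one such trajectory gives a consistent estimate of the policy gradient under an excitation condition on the observed states. That theorem has no rate, and its condition fails whenever there are fewer actions than state variables.

We prove that real-analytic systems need no excitation or controllability condition. An explicit estimate, computed from one trajectory, almost surely has error at most $\exp(-N^{1/\max(k,2)}/(\log N)^{k+4})$ for all large $N$. Here $k$ is the dimension of the orbit of the initial state, which is at most the state dimension and need not be known. The bound holds simultaneously for all policy parameters in a compact set. We also show that no estimator improves the exponent $1/\max(k,2)$, for any $k\ge1$, and that even consistency is impossible if analyticity is weakened to infinite differentiability.

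**Keywords:** reinforcement learning, policy gradient, continuous time, analytic control systems, persistence of excitation, propagation of smallness

## 1. Introduction and Statement of the Problem

Let $U$ be a finite set of actions, and let a state in $\mathbb R^d$ evolve from $x_0$ according to
$$\frac{dx_t}{dt}=f_{u_t}(x_t),\qquad 0\le t\le T.$$
A policy $\pi_\alpha(u|t,x)$ is a probability on $U$ that depends on a parameter $\alpha$ in an open set $\mathcal A\subset\mathbb R^m$. It defines the averaged dynamics
$$\frac{dx_t^\alpha}{dt}=\sum_{u\in U}\pi_\alpha(u|t,x_t^\alpha)f_u(x_t^\alpha),\qquad x_0^\alpha=x_0, \tag{1}$$
and the **performance measure** $V(\alpha):=r(x_T^\alpha)$, where $r$ is a terminal reward. With $z_t^\alpha:=\nabla_\alpha x_t^\alpha$, the policy gradient is $\nabla V(\alpha)=\nabla r(x_T^\alpha)z_T^\alpha$.

**What does the agent observe?** The fields $f_u$ are unknown. The agent fixes a parameter $\alpha_0$ and a step $\Delta=T/N$, and records one trajectory:
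$$X_0=x_0,\qquad u_n\sim\pi_{\alpha_0}(\cdot|n\Delta,X_n),\qquad X_{n+1}=\varphi_{u_n}^\Delta(X_n),\qquad 0\le n<N. \tag{2}$$
Here $\varphi_u^t$ is the flow of $f_u$. As in Munos (2006), the states are observed exactly.

**When does the known theorem apply?** Munos (2006) estimates $\nabla_xf_u$ by least squares on the last few steps. His main result (Proposition 10) states that, for $\mathcal C^2$ dynamics, the resulting gradient estimate converges almost surely provided that
$$1/\nu(\Delta)=o(\Delta^{-4}). \tag{3}$$
Here $\nu(\Delta)$ is the smallest eigenvalue, over all regression windows, of the empirical covariance of the midpoints $(X_i+X_{i+1})/2$ in the window.

This condition is restrictive. Suppose that a unit vector $e$ is orthogonal to every $f_u(X_n)$. Over a bounded number of steps around $n$, the component of the state along $e$ changes by $O(\Delta^2)$. Hence $\nu(\Delta)=O(\Delta^4)$, and (3) fails. This always happens when $|U|<d$, even for controllable systems. The target problem in Section 4.1 of that paper, with four actions in dimension six, is an example.

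**What is proved here?** We remove (3) for real-analytic dynamics, a class that includes that example, polynomial systems, and the usual equations of rigid-body mechanics without contacts. We also determine the best possible rate, up to logarithmic factors in the exponent. Although $X_N$ fluctuates around $x_T^{\alpha_0}$ on the scale $N^{-1/2}$, the error of our estimate decreases faster than every power of $N$. The same trajectory gives the gradient at parameters far from $\alpha_0$.

Analyticity is stronger than the regularity assumed by Munos. Proposition 7 shows that no number of derivatives, finite or infinite, can replace it.

**Related work.** Later work on continuous-time policy gradients is mainly concerned with diffusions and actor-critic methods (Jia and Zhou, 2022; Cheng et al., 2025; Hernandez et al., 2026). Jia et al. (2025) bound the effect of sampling a stochastic policy on a grid by powers of $\Delta$. Yao et al. (2026) learn from a batch of independent transitions.

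In system identification, Sussmann (1979) showed that analytic systems have universal inputs, each of which distinguishes all distinguishable states. Boullé et al. (2026) prove a zero-one law for recovering the coefficients of an analytic system from a generic input. Musavi et al. (2026) obtain polynomial rates for analytic systems that are linear in finitely many unknown parameters. The principle that analyticity makes a single experiment informative comes from this literature. Our problem is nonparametric, the input is a finite word chosen by the policy, and the system need not be identifiable. We know of no earlier result that gives consistency from (2) for all analytic systems, or a rate faster than polynomial.

**Outline of the paper.** Section 2 states that an analytic function vanishing on the trajectory is very small on the whole reachable set. Section 3 derives the algorithm and its error bound (Theorem 4). Section 4 gives the lower bounds. The longer proofs are in the Appendices.

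## 2. What One Trajectory Determines

### 2.1 Assumptions and Notation

A *relaxed trajectory* is a solution of $\dot x=\sum_uw_u(t)f_u(x)$ starting at $x_0$, where $w$ is measurable and each $w(t)$ is a probability on $U$. We make two assumptions.

**(A1)** The fields $f_u$ are real-analytic in a neighborhood of a known closed cube $\mathcal X$. Up to time $T$, the relaxed trajectories stay in a compact subset of the interior of $\mathcal X$.

**(A2)** The policy and its derivatives in $(\alpha,x)$ up to order two are continuous in $(\alpha,t,x)$. For some $p>0$, we have $\pi_{\alpha_0}(u|t,x)\ge p$ on $U\times[0,T]\times\mathcal X$.

Let $\mathcal R$ be the set of points visited by relaxed trajectories up to time $T$. Fix $T'>T$ close enough to $T$ that the corresponding set $\mathcal R'$ still lies in a compact subset of the interior of $\mathcal X$. Write $\Omega_\delta$ for the set of points of $\mathbb C^d$ at sup-norm distance less than $\delta$ from $\mathcal X$.

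Let $k\le d$ be the dimension of the space spanned at $x_0$ by the fields $f_u$ and all their iterated Lie brackets. Nothing is assumed about $k$. Put
$$\kappa:=\max(k,2),\qquad \lambda_N:=\frac{N^{1/\kappa}}{(\log N)^{k+7/2}},\qquad \varepsilon_N:=\exp\Big(-\frac{N^{1/\kappa}}{(\log N)^{k+4}}\Big).$$
The letters $c,C$ denote positive constants that may change from line to line. They may depend on the system, the policy and the other fixed data, but not on $N$ or on the realization of (2). The same convention governs the phrase "for large $N$".

### 2.2 A General Uniqueness Result

Let $\mathcal D_u:=\{X_n:n<N,\ u_n=u\}$ be the set of states at which action $u$ was played.

**Theorem 1** *Assume (A1) and (A2), and fix $\delta>0$. For large $N$, the following holds with probability at least $1-N^{-2}$. For every $u\in U$ and every holomorphic function $g$ on $\Omega_\delta$ with $|g|\le1$ that vanishes on $\mathcal D_u$,*
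$$\sup_{\mathcal R'}|g|\le e^{-c\lambda_N}.$$

The function $g$ is allowed to depend on the trajectory. The theorem belongs to the family of Remez-type inequalities for finite sets (see Yomdin, 2011).

The proof, in Appendix A, has three parts. First, the process leaves the neighborhood of the zeros of any polynomial of degree $\ell$ on its orbit in about $\ell^2$ steps. (For random walks on linear groups, escape from subvarieties is studied by Becker and Breuillard, 2025.) Second, $M$ past states lie on the zeros of a polynomial of degree about $M^{1/k}$, so the process escapes from these zeros in about $M^{2/k}$ steps. Multiplying such polynomials over dyadic ranges of the past separates a new state from all the earlier ones in a subsample. Third, a determinant inequality converts these separating polynomials into a bound on $g$.

## 3. The Reinforcement Learning Algorithm

We interpolate the observed transitions, convert the interpolants into vector fields, and differentiate the resulting dynamics. After an affine change of coordinates, $\mathcal X=[-1,1]^d$.

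### 3.1 Interpolation of the Transitions

The agent knows the values of $F_u(x):=(\varphi_u^\Delta(x)-x)/\Delta$ on $\mathcal D_u$. Let $T_\beta$, $\beta\in\mathbb N^d$, be the tensor-product Chebyshev polynomials. For $F=\sum_\beta c_\beta T_\beta$ and an integer $j\ge1$, put
$$\|F\|_j^2:=\sum_\beta(1+1/j)^{2|\beta|}|c_\beta|^2.$$
The interpolant of least $\|\cdot\|_j$-norm is found by solving a linear system with the kernel $\sum_\beta(1+1/j)^{-2|\beta|}T_\beta(x)T_\beta(x')$.

Define $\widehat F_u$ as this interpolant of $F_u$ on $\mathcal D_u$, for the smallest $j$ at which its norm is at most $j$. Such a $j$ exists, because the norms of any one polynomial interpolant are bounded in $j$.

**Proposition 2** *There are $\delta,C>0$ such that, for large $N$ and every trajectory, $f_u$, $F_u$ and $\widehat F_u$ are holomorphic and bounded by $C$ on $\Omega_{2\delta}$.*

**Proof** The field $f_u$ is holomorphic and bounded on a complex neighborhood of $\mathcal X$. So is $F_u=\Delta^{-1}\int_0^\Delta f_u\circ\varphi_u^t\,dt$, on a smaller neighborhood and uniformly in large $N$. The Chebyshev coefficients of $F_u$ therefore decay geometrically, uniformly in $N$, and $\|F_u\|_{j_*}\le j_*$ for some fixed $j_*$.

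The selected index thus satisfies $j\le j_*$, which gives $\|\widehat F_u\|_{j_*}\le\|\widehat F_u\|_j\le j_*$. Fix $1<\rho<1+1/j_*$. On the product of the Bernstein ellipses of parameter $\rho$ we have $|T_\beta|\le\rho^{|\beta|}$. The Cauchy-Schwarz inequality then bounds $\widehat F_u$ there. ■

### 3.2 Approximation of the Vector Fields

Using $\widehat F_u$ in place of $f_u$ would leave an error of order $\Delta$. We remove this error with a forward-difference form of the interpolating vector fields of Gelfreich and Vieiro (2018). For a map $F$, let
$$D_j^F(x):=\sum_{i=0}^j(-1)^{j-i}\binom ji(\mathrm{id}+\Delta F)^{\circ i}(x),$$
where $\circ i$ denotes the $i$-th iterate. With $S:=\lceil\sqrt N\rceil$, define
$$\widehat f_u:=\frac1\Delta\sum_{j=1}^S\frac{(-1)^{j-1}}{j}D_j^{\widehat F_u}. \tag{4}$$

**Proposition 3** *For large $N$, the field $\widehat f_u$ is holomorphic and bounded by $C$ on $\Omega_\delta$, and*
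$$\sup_{\mathcal R}|\widehat f_u-f_u|\le C\Big(N\sup_{\mathcal R'}|\widehat F_u-F_u|\Big)^{1/2}+e^{-\sqrt N}.$$

The proof is in Appendix B.

### 3.3 The Algorithm and Its Convergence

The algorithm uses neither $k$ nor a radius of analyticity.

1. Run the trajectory (2).
2. For each action $u$, compute the interpolant $\widehat F_u$.
3. Define $\widehat f_u$ by (4).
4. For any desired $\alpha$, solve (1) with $\widehat f_u$ in place of $f_u$, together with the equation for its derivative in $\alpha$. Call the solutions $\widehat x_t^\alpha$ and $\widehat z_t^\alpha$.
5. Return $\widehat V(\alpha):=r(\widehat x_T^\alpha)$ and $\nabla\widehat V(\alpha)=\nabla r(\widehat x_T^\alpha)\widehat z_T^\alpha$.

If a step is undefined, or if $\widehat x^\alpha$ leaves $\mathcal X$, the algorithm returns zero.

**Theorem 4** *Assume (A1) and (A2), and let $A\subset\mathcal A$ be compact. For large $N$, the following statements hold with probability at least $1-N^{-2}$. Consequently they hold almost surely for all but finitely many $N$.*

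*(i) For all $\alpha\in A$ and $t\le T$, we have $|\widehat x_t^\alpha-x_t^\alpha|+|\widehat z_t^\alpha-z_t^\alpha|\le\varepsilon_N$.*

*(ii) If $r$ is known and of class $\mathcal C^2$, then*
$$\sup_{\alpha\in A}\Big(|\widehat V(\alpha)-V(\alpha)|+|\nabla\widehat V(\alpha)-\nabla V(\alpha)|\Big)\le\exp\Big(-\frac{N^{1/\max(k,2)}}{(\log N)^{k+4}}\Big). \tag{5}$$

*(iii) Suppose that $r$ is unknown but analytic near $\mathcal X$, and that the values $r(X_n)$ are observed. Then (5) holds when step 5 uses the interpolant $\widehat r$ of these values, built as in subsection 3.1.*

*Finally, if $r$ is only $\mathcal C^1$ and only $\nabla r(X_N)$ is revealed, then $\nabla r(X_N)\widehat z_T^{\alpha_0}\to\nabla V(\alpha_0)$ almost surely.*

The last statement is the conclusion of Munos's theorem, from the same observations and without condition (3).

**Proof** Each component of $\widehat F_u-F_u$ vanishes on $\mathcal D_u$, and by Proposition 2 it is bounded on $\Omega_\delta$. On the event of Theorem 1, Proposition 3 therefore gives
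$$\max_u\sup_{\mathcal R}|\widehat f_u-f_u|\le\eta:=Ce^{-c\lambda_N}.$$

Let $A'\subset\mathcal A$ be a compact neighborhood of $A$. By Cauchy's estimates, the first and second derivatives of $\widehat f_u$ are bounded on $\mathcal X$. Since $x_t^\alpha\in\mathcal R$, we have
$$\Big|\frac d{dt}(\widehat x_t^\alpha-x_t^\alpha)\Big|\le C|\widehat x_t^\alpha-x_t^\alpha|+\eta$$
for $\alpha\in A'$, as long as $\widehat x^\alpha$ stays in $\mathcal X$. By Gronwall's lemma and (A1), it does stay there, and $|\widehat x_t^\alpha-x_t^\alpha|\le C\eta$.

Both solutions have second derivatives in $\alpha$ bounded by $C$ on $A'$. A difference quotient of step $h$ thus gives $|\widehat z_t^\alpha-z_t^\alpha|\le C(\eta/h+h)$ on $A$. Take $h=\sqrt\eta$. Since $\sqrt\eta=o(\varepsilon_N)$, this proves (i) and (ii).

For (iii), the proof of Proposition 2 shows that $r$ and $\widehat r$ are bounded on $\Omega_\delta$ if $\delta$ is chosen small enough. Theorem 1 then bounds $\widehat r-r$ on $\mathcal R$. Hence $|\widehat V-V|\le C\eta$ on $A'$, after adjusting the constants in $\eta$. The same difference quotient bounds the gradient error.

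The almost sure form follows from the Borel-Cantelli lemma. The last statement follows from (i) and the almost sure convergence of $X_N$ to $x_T^{\alpha_0}$ (Munos, 2006, Proposition 5). ■

**Remark 5** *By (5), any maximizer of $\widehat V$ over $A$ is within $2\varepsilon_N$ of optimal in $A$. One trajectory therefore supplies the data for the entire policy search.*

## 4. Lower Bounds

An *estimator* is any measurable function of $\alpha_0$, the trajectory (2), and an independent random seed. It may use full knowledge of the policy family, the reward, $\mathcal X$ and $k$.

### 4.1 The Exponent Is Optimal

**Theorem 6** *For every $d\ge1$, there are a policy family and a linear reward with the following property. For every sequence of estimators $(g_N)$, there are a system and a parameter $\alpha_0$ satisfying (A1) and (A2), with $k=d$, such that almost surely*
$$|g_N-\nabla V(\alpha_0)|>\exp\big(-N^{1/\max(d,2)}(\log N)^2\big)$$
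*for all but finitely many $N$.*

The proof is in Appendix C. The system does not depend on $N$, so this bound has the same form as Theorem 4. Appending constant coordinates gives the corresponding bound for every $1\le k\le d$.

### 4.2 Infinite Differentiability Is Not Enough

**Proposition 7** *If "real-analytic" is replaced by "$\mathcal C^\infty$" in (A1), then for $d=3$ no sequence of estimators converges in probability to $\nabla V(\alpha_0)$ for all systems.*

**Proof** Take $T=1$, $U=\{-1,1\}$, $\pi_\alpha(\pm1)=(1\pm\alpha)/2$ and $\alpha_0=0$. Let $\chi_1,\chi_2\ge0$ be smooth functions of integral one, supported in $(0,1/3)$ and $(2/3,1)$ respectively. Starting from the origin, let
$$\dot s=1,\qquad \dot y=\chi_1(s)u,\qquad \dot v=\chi_2(s)(\xi_0+\xi_1y),$$
with reward $v$. Then $V(\alpha)=\xi_0+\xi_1\alpha$.

Draw $\xi_0$ uniformly from $[-1,1]$ and, independently, $\xi_1$ uniformly from $\{0,1\}$. After time $1/3$, the coordinate $y$ is frozen at a value $Y\in[-1,1]$ determined by the actions. The data depend on $(\xi_0,\xi_1)$ only through $\xi_0+\xi_1Y$.

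Given the actions, the laws of $\xi_0$ and $\xi_0+Y$ are at total variation distance at most $1/2$. Hence $\mathbb P(|g_N-\xi_1|\ge1/2)\ge1/4$ for every $N$. By dominated convergence, $g_N$ cannot be consistent for every $(\xi_0,\xi_1)$. ■

## 5. Conclusion

For an analytic system with finitely many actions, the randomness of a positive policy is enough to estimate the policy gradient from one trajectory. Over systems whose orbit has dimension $k\ge1$, the best error that can be guaranteed is $\exp(-N^{1/\max(k,2)+o(1)})$.

The result is asymptotic for each fixed system, and we have not bounded how large $N$ must be. The rate also relies on exact observations and exact computation, and the interpolation problems can be very ill-conditioned. Bounds that are uniform over systems, the correct power of $\log N$, and the effect of measurement noise are left for future work.

## Appendix A. Proof of Theorem 1

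Decreasing $\delta$ only strengthens the claim, so we assume that each $f_u$ is holomorphic and bounded on $\Omega_{2\delta}$. If $k=0$, then $\mathcal R'=\{x_0\}$, and the claim holds as soon as each action has been played. From now on $k\ge1$.

### A.1 Coordinates on the Orbit

We use two classical results.

* **Nagano (1966).** Through each point there passes an analytic submanifold whose tangent space, at each of its points, is spanned by the Lie algebra generated by the analytic fields $f_u$.
* **Krener (1974).** Suppose that the Lie algebra generated by a family of fields on a $k$-dimensional manifold has rank $k$ at a point. Then some composition of $k$ of their flows, started at that point, has rank $k$ as a function of the $k$ durations, at arbitrarily small positive durations.

Let $\Theta$ be a local analytic parameterization of Nagano's submanifold, with $\Theta(0)=x_0$. Let $v_u$ be the fields in these coordinates, and let $\psi_u^t$ be their flows. By Krener's theorem, there are actions $u^1,\dots,u^k$ such that, with
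$$\Psi(y,t):=\psi_{u^k}^{t_k}\circ\dots\circ\psi_{u^1}^{t_1}(y),\qquad J(y,t):=\det\partial_t\Psi(y,t),$$
the analytic function $J(0,\cdot)$ is not identically zero near $0$. Some directional derivative of $J$ in $t$, of some order $s$, is therefore bounded away from zero near $(0,0)$.

If $|h^{(s)}|\ge c$ on an interval and $s\ge1$, then $\{|h|\le\eta\}$ has length at most $C\eta^{1/s}$ (see Carbery et al., 1999). Applying this on parallel lines gives $\tau_0>0$ such that
$$\mathrm{vol}\{t\in[0,\tau_0]^k:|J(y,t)|\le\eta\}\le C\eta^{1/s}\qquad(\eta>0) \tag{6}$$
for all real $y$ near $0$. If $J(0,0)\ne0$, then (6) holds with $s=1$. So we may assume $s\ge1$.

Write $\mathbb D_\rho$ for the closed polydisc of radius $\rho$ in $\mathbb C^k$. After a dilation of the $y$-coordinates, we may assume that:

* $\Theta$ and the $v_u$ are holomorphic near $\mathbb D_7$;
* $\Theta(\mathbb D_7)\subset\Omega_\delta$ and $\Theta([-7,7]^k)\subset\mathcal X$;
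* (6) holds for all $y\in[-1,1]^k$.

Choose $\tau_1\in(0,T)$ with $\tau_1|v_u|_\infty\le1/4$ on $[-2,2]^k$ for every $u$. We use only the first $N_1:=\lfloor\tau_1/\Delta\rfloor$ steps. During these steps $X_n=\Theta(Y_n)$, where $Y_n\in[-1/4,1/4]^k$ is the Markov chain that moves from $y$ to $\psi_u^\Delta(y)$ with probability
$$p_n(u|y):=\pi_{\alpha_0}(u|n\Delta,\Theta(y)).$$
By (A2), both $p_n$ and $\log p_n$ are Lipschitz in $y$, uniformly in $n$ and $N$.

### A.2 Small Values of a Polynomial on a Grid

Put $a:=(s+1)(k+1)+k+2$ and $\omega:=N^{-a}$. For a polynomial $q$ in $k$ variables, let $\|q\|:=\sup_{\mathbb D_7}|q|$. If $q$ is real, $\|q\|=1$ and $\deg q\le\ell$ with $\ell\ge1$, define
$$Z(q,\ell):=\{y\in[-1,1]^k:|q(y)|\le N^{-(a+1)\ell}\}.$$
Write $Z^\rho$ for the closed sup-norm $\rho$-neighborhood of this set. The constants below do not depend on $q$ or $\ell$.

**Lemma 8** *Let $N$ be large, $\ell\le N$, and $y\in[-1,1]^k$, and let $R$ be an integer with $1\le R\le\sqrt N$. The fraction of $\mathbf j\in\{0,\dots,R-1\}^k$ for which $\Psi(y,\Delta\mathbf j)\in Z^{\omega/4}$ is at most $C\ell/R$.*

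**Proof** We enclose $Z^{\omega/2}$ in a set of small volume defined by one polynomial inequality. Put $q_\beta:=\partial^\beta q/\beta!$ and
$$W:=\sum_{\beta\ne0}\omega^{2|\beta|}q_\beta^2,\qquad B:=\{x\in\mathbb R^k:q(x)^2\le4^{k+1}W(x)\}.$$

*The set $B$ contains $Z^{\omega/2}$.* Let $x\in[-2,2]^k\setminus B$. Then $|q_\beta(x)|\le\omega^{-|\beta|}|q(x)|$ for all $\beta$, so Taylor's formula gives
$$1=\|q\|\le(\ell+1)^k(9/\omega)^\ell|q(x)|.$$
If $|x'-x|_\infty\le\omega/2$, the Cauchy-Schwarz inequality gives
$$|q(x')-q(x)|\le(4/3)^{k/2}W(x)^{1/2}\le|q(x)|/2.$$
Hence $|q(x')|\ge(\omega/C)^\ell>N^{-(a+1)\ell}$, and $x'\notin Z(q,\ell)$.

*The set $B$ has small volume.* A polynomial $h$ in one variable, of degree at most $\ell$, satisfies $|h'|\le\mu|h|$ at distance at least $\ell/\mu$ from its roots. So this inequality holds on $\mathbb R$ outside a set of length $2\ell^2/\mu$. Apply this to every $\partial^\beta q$ on every line parallel to an axis. Outside a subset of $[-2,2]^k$ of volume $C\ell^{k+2}/\mu$, we obtain $q\ne0$ and $|\partial^\beta q|\le\mu^{|\beta|}|q|$ for all $\beta$. If $\mu=c/\omega$ with $c$ small, such points are not in $B$. Therefore
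$$\mathrm{vol}(B\cap[-2,2]^k)\le C\ell^{k+2}\omega\le CN^{-(s+1)(k+1)}. \tag{7}$$

*The preimage of $B$ has small volume.* Let $\widetilde\Psi$ be the Taylor polynomial of $\Psi(y,\cdot)$ at $0$ of degree $D:=2a+1$, and let $\widetilde J$ be its Jacobian determinant. Since $R\Delta\le T/\sqrt N$, on $[0,R\Delta]^k$ we have
$$|\widetilde\Psi-\Psi|_\infty\le\omega/4,\qquad |\widetilde J-J|\le\omega/4,\qquad \widetilde\Psi\in[-2,2]^k.$$
So it suffices to count the grid points in $\widetilde B:=\widetilde\Psi^{-1}(B)\cap[0,R\Delta)^k$.

Put $\eta:=N^{-s(k+1)}\ge\omega$. By (6), the part of $\widetilde B$ where $|J|\le2\eta$ has volume at most $CN^{-k-1}$. On the rest, $|\widetilde J|\ge\eta$. By Bézout's theorem, each point has at most $D^k$ preimages at which $\widetilde J\ne0$. The change of variables formula and (7) then bound the volume of the rest by $CN^{-k-1}$ as well. Thus $\widetilde B$ fills a fraction at most $C/R$ of $[0,R\Delta)^k$.

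*Counting grid points.* We use the argument of Davenport (1951). Within the cube, $\widetilde B$ is defined by an inequality of degree at most $2\ell D$. It therefore meets each line parallel to an axis in at most $2\ell D+1$ intervals. Replacing the uniform law on $[0,R\Delta)$ by the uniform law on the grid, in one coordinate, changes the probability of $\widetilde B$ by at most $(2\ell D+1)/R$. Making this replacement in each of the $k$ coordinates proves the lemma. ■

### A.3 Time Spent near the Zeros of a Polynomial

Lemma 8 concerns long runs of identical actions, which the policy almost never produces. We transfer it to the actual chain by showing that the laws of a slightly smoothed chain are nearly invariant under each action. The idea of deducing near-invariance from slow growth of entropy comes from the theory of random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015).

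**Lemma 9** *Let $N$ be large, $M\ge1$ and $n_0+M\le N_1$. Then*
$$\mathbb E\big[\#\{n_0\le n<n_0+M:Y_n\in Z(q,\ell)\}\,\big|\,Y_{n_0}\big]\le CM\theta,\qquad \theta:=\Big(\frac{\ell^2\log N}{M}\Big)^{1/4}.$$

**Proof** We may assume $\theta<1$, so that $\ell\le N$. Fix the value of $Y_{n_0}$ and relabel time so that $n_0=0$.

*Smoothing.* Let $(Y_n',u_n')$ be the same chain, started uniformly in the cube of side $\omega/N$ centered at $Y_0$. It stays in $[-1,1]^k$. Couple the actions of the two chains maximally at each step. While the actions agree, $|Y_n'-Y_n|_\infty\le C\omega/N\le\omega/4$. The probability that they ever disagree is therefore at most $C\omega$. Since $M\omega\le1\le M\theta$, it suffices to bound $\sum_{n<M}\mathbb P(Y_n'\in Z^{\omega/4})$.

*Entropy.* Let $\rho_n$ be the density of $Y_n'$, and let $h_n:=-\int\rho_n\log\rho_n$. These densities are bounded and supported in $[-1,1]^k$. So each $h_n$ is finite, and
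$$h_M-h_0\le k\log2+k\log(N/\omega)\le C\log N.$$
Let $\rho_n^u$ be the density of $\psi_u^\Delta(Y_n')$, and let $\widetilde p_n(u|y):=\mathbb P(u_n'=u\,|\,Y_{n+1}'=y)$. Bayes' rule reads
$$\rho_{n+1}(y)\,\widetilde p_n(u|y)=\rho_n^u(y)\,p_n(u|\psi_u^{-\Delta}(y)). \tag{8}$$
The map $\psi_u^\Delta$ is injective, moves points by $O(\Delta)$, and has Jacobian determinant $1+O(\Delta)$. Evaluate (8) at $(Y_{n+1}',u_n')$, and take logarithms and expectations. This gives
$$I_n:=\mathbb E\log\frac{\widetilde p_n(u_n'|Y_{n+1}')}{p_n(u_n'|Y_{n+1}')}=h_{n+1}-h_n+O(\Delta).$$
Hence $\sum_{n<M}I_n\le C\log N$.

The quantity $I_n$ is the relative entropy of $\rho_{n+1}\widetilde p_n$ with respect to $\rho_{n+1}p_n$, and in particular is nonnegative. Pinsker's inequality, (8) and (A2) give
$$p\,\|\rho_n^u-\rho_{n+1}\|_{L^1}\le\sqrt{2I_n}+C\Delta.$$
With $e_n:=\max_u\|\rho_n^u-\rho_{n+1}\|_{L^1}$, the Cauchy-Schwarz inequality yields
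$$\sum_{n<M}e_n\le C\sqrt{M\log N}. \tag{9}$$

*Comparison with the grid.* Take $R:=\lceil\ell/\theta\rceil$. Since $\theta<1$, we have $R\le2\ell/\theta\le2\sqrt{M/\log N}\le\sqrt N$.

For $\mathbf j\in\{0,\dots,R-1\}^k$, the map $\Psi(\cdot,\Delta\mathbf j)$ is a composition of $l:=j_1+\dots+j_k\le kR$ maps of the form $\psi_u^\Delta$. Taking images of measures does not increase their $L^1$ distance. So, for $n+l<M$,
$$\mathbb P(Y_{n+l}'\in Z^{\omega/4})\le\mathbb P(\Psi(Y_n',\Delta\mathbf j)\in Z^{\omega/4})+\sum_{i=n}^{n+l-1}e_i.$$
Sum over $n$, bound the probabilities at the first $l$ times by one, and average over $\mathbf j$. Lemma 8 and (9) give
$$\sum_{n<M}\mathbb P(Y_n'\in Z^{\omega/4})\le kR+\frac{CM\ell}{R}+CR\sqrt{M\log N}.$$
Since $\ell\sqrt{M\log N}=M\theta^2$, the right side is at most $CM\theta$. ■

### A.4 Separating Polynomials

Put $L:=(N/(\log N)^9)^{1/\kappa}$.

**Lemma 10** *For large $N$, the following holds with probability at least $1-N^{-2}$. For each $u\in U$, there are $n\ge cL^k$ points $y_1,\dots,y_n\in[-1,1]^k$ with $\Theta(y_i)\in\mathcal D_u$, and polynomials $Q_1,\dots,Q_n$, such that*
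$$\|Q_i\|\le1,\qquad \deg Q_i\le\Lambda,\qquad |Q_i(y_i)|\ge e^{-\Lambda},\qquad Q_i(y_{i'})=0\quad(i'<i), \tag{10}$$
*where $\Lambda=CL\log N$.*

**Proof** Let $2^{\bar\jmath}$ be the largest power of two not exceeding $L^k$, and put $b:=\lceil L^{\kappa-k}(\log N)^6\rceil$. An *epoch* consists of $2^{\bar\jmath}$ consecutive cells of $b$ steps each. It lasts at most $2N/(\log N)^3$ steps, so the first $N_1$ steps contain at least $(\log N)^2$ disjoint epochs.

Fix $u$ and an epoch, and condition on everything before that epoch. In each cell $i=0,\dots,2^{\bar\jmath}-1$, pick a time $n_i$ uniformly, independently of the other picks and of the trajectory. Put $y_i:=Y_{n_i}$. These auxiliary times are used only in the proof.

Consider a dyadic interval of indices, with left half $I$ and right half $I'$, each of size $2^j$. There are more than $2^j$ monomials whose degree in each variable is at most $\lfloor2^{j/k}\rfloor$. Hence some real polynomial $q_I$ with $\|q_I\|=1$ and degree at most $\ell_j:=k\lfloor2^{j/k}\rfloor$ vanishes at $y_i$ for all $i\in I$. Choose it as a measurable function of those points, for instance by Gaussian elimination. Say that $I$ *spoils* an index $i\in I'$ if $y_i\in Z(q_I,\ell_j)$.

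The polynomial $q_I$ is determined before the cells of $I'$ begin. We may therefore apply Lemma 9 conditionally, with $M=b2^j$. Considering the cases $k=1$ and $k\ge2$ separately shows that $\ell_j^2/2^j\le k^2L^{\kappa-k}$. Since the $n_i$ are uniform in their cells, the expected fraction of $I'$ spoiled by $I$ is at most
$$C\Big(\frac{\ell_j^2\log N}{b2^j}\Big)^{1/4}\le C(\log N)^{-5/4}.$$
There are $\bar\jmath\le C\log N$ dyadic levels. So the expected fraction of indices spoiled at some level tends to zero.

Call $i$ *good* if it is not spoiled and $u_{n_i}=u$. By (A2), the expected fraction of good indices is at least $p/2$ for large $N$. Hence, with conditional probability at least $p/4$, this fraction is at least $p/4$.

For a good index $i$, let $Q_i$ be the product of the $q_I$ over all pairs $(I,I')$ with $i\in I'$. The corresponding intervals $I$ have distinct sizes and partition $\{0,\dots,i-1\}$. Thus $Q_i$ vanishes at every earlier point, and
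$$\|Q_i\|\le1,\qquad \deg Q_i\le\sum_{j<\bar\jmath}\ell_j\le CL,\qquad |Q_i(y_i)|\ge N^{-(a+1)CL}.$$
The good indices therefore satisfy (10).

The probability that every epoch fails for some action is at most $|U|(1-p/4)^{(\log N)^2}\le N^{-2}$. ■

### A.5 A Determinant Inequality

The next lemma bounds one determinant from above and from below, in the spirit of Bombieri and Pila (1989).

**Lemma 11** *Suppose that (10) holds for $n$ points of $[-1,1]^k$, with $\Lambda$ larger than a constant depending only on $k$. Let $g$ be holomorphic near $\mathbb D_7$, with $|g|\le1$ on $\mathbb D_7$ and $g(y_i)=0$ for all $i$. Then*
$$\sup_{\mathbb D_1}|g|\le\exp\big(-3^{-k}n/\Lambda^{k-1}\big).$$

**Proof** Fix $\zeta\in\mathbb D_1$ and use the variable $w:=(y-\zeta)/6$. The unit polydisc in $w$ lies in $\mathbb D_7$, and the points $y_i$ become points $w_i$ with $|w_i|_\infty\le1/3$.

Give power series in $w$ the Euclidean norm of their coefficients, which is the $L^2$ norm on the unit torus. Put $K:=\lceil2\Lambda\rceil$. Let $\mathcal P$ be the space of polynomials of degree less than $K$ in each variable, and let $\Pi$ be the orthogonal projection onto it. Define $\mathsf M:\mathcal P\to\mathcal P$ and $\mathsf E:\mathcal P\to\mathbb C^n$ by
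$$\mathsf Mh:=\Pi(gh),\qquad \mathsf Eh:=(h(w_i))_{i\le n}.$$
The operator $\mathsf M$ is a contraction. In the monomial basis ordered by total degree, it is triangular with diagonal entries $g(\zeta)$. So $|\det\mathsf M|=|g(\zeta)|^{K^k}$.

*Upper bound.* If $h\in\mathcal P$ has norm one, then $gh$ has norm at most one and vanishes at $w_i$. Therefore
$$|(\mathsf Mh)(w_i)|=|(gh-\Pi(gh))(w_i)|\le\Big(\sum_{\beta:\,\max_l\beta_l\ge K}9^{-|\beta|}\Big)^{1/2}\le C3^{-K}\le e^{-2\Lambda}.$$
Every row of $\mathsf E\mathsf M$ thus has norm at most $e^{-2\Lambda}$. By Hadamard's inequality,
$$\det(\mathsf E\mathsf M\mathsf M^*\mathsf E^*)\le e^{-4\Lambda n}.$$

*Lower bound.* Each $Q_i$ belongs to $\mathcal P$ and has norm at most one. By (10), row $i$ of $\mathsf E$ is at distance at least $e^{-\Lambda}$ from the span of the earlier rows. Hence $\det(\mathsf E\mathsf E^*)\ge e^{-2\Lambda n}$.

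Write $\mathsf E=(\mathsf E\mathsf E^*)^{1/2}\mathsf O$, where $\mathsf O$ has orthonormal rows. By eigenvalue interlacing, $\det(\mathsf O\mathsf M\mathsf M^*\mathsf O^*)$ is at least the product of the $n$ smallest eigenvalues of $\mathsf M\mathsf M^*$. All eigenvalues are at most one, so this product is at least $|\det\mathsf M|^2$. Thus
$$\det(\mathsf E\mathsf M\mathsf M^*\mathsf E^*)\ge e^{-2\Lambda n}|g(\zeta)|^{2K^k}.$$

The two bounds give $|g(\zeta)|\le\exp(-\Lambda n/K^k)$. Since $K\le3\Lambda$, the lemma follows. ■

### A.6 Extension to the Reachable Set

Work on the event of Lemma 10, and let $g$ be as in Theorem 1. Apply Lemma 11 to $g\circ\Theta$. Since $k-1+9/\kappa\le k+7/2$, we obtain
$$\sup_{\mathbb D_1}|g\circ\Theta|\le\exp\big(-cL/(\log N)^{k-1}\big)\le e^{-c\lambda_N}. \tag{11}$$

Let $x\in\mathcal R'$ be reached at time $t\le T'$ by a relaxed control $w$. Let $\gamma(\sigma)$ be the value at time $t$ of the solution of
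$$\dot x=\sigma\sum_uw_uf_u(x)$$
that starts at $x_0$. Then $\gamma(1)=x$. For $\sigma\in[0,1]$, this solution is a reparameterized relaxed trajectory of duration $\sigma t$, so it stays in $\mathcal R'$.

By Gronwall's lemma and holomorphic dependence on parameters, $\gamma$ extends holomorphically, with values in $\Omega_\delta$, to an open rectangle containing $[0,1]$. This rectangle does not depend on $w$ or $t$.

For $0\le\sigma\le\tau_1/T'$, the point $\gamma(\sigma)$ lies in $\Theta([-1/4,1/4]^k)$. So $g\circ\gamma$ is bounded by one on a fixed rectangle and, by (11), is bounded by $e^{-c\lambda_N}$ on a fixed segment in it. The two-constants theorem gives
$$|g(x)|=|g(\gamma(1))|\le e^{-c'c\lambda_N},$$
where $c'>0$ is the harmonic measure of the segment, seen from $1$, in the slit rectangle. This proves Theorem 1. ■

## Appendix B. Proof of Proposition 3

Let $F$ be either $F_u$ or $\widehat F_u$. We have $D_1^F=\Delta F$ and
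$$D_{j+1}^F=D_j^F\circ(\mathrm{id}+\Delta F)-D_j^F.$$
Start from $\Omega_{2\delta}$ and shrink the domain by $\delta/S$ at each application of this recursion. For large $N$ we have $|\Delta F|\le\delta/(2S)$. By Cauchy's estimate, each application then multiplies the supremum by at most $CS\Delta\le1/8$. Hence
$$\sup_{\Omega_\delta}|D_j^F|\le C\Delta\,8^{-j},\qquad 1\le j\le S. \tag{12}$$
This shows that $\widehat f_u$ is holomorphic and bounded on $\Omega_\delta$.

Now let $x\in\mathcal R$ and $\eta:=\sup_{\mathcal R'}|\widehat F_u-F_u|$. Recall that $S\Delta\to0$. For $i\le S$, the true iterates $(\mathrm{id}+\Delta F_u)^{\circ i}(x)=\varphi_u^{i\Delta}(x)$ therefore lie in $\mathcal R'$, and the estimated iterates lie in $\mathcal X$. Since $\widehat F_u$ is Lipschitz on $\mathcal X$, the two iterates differ by at most $(1+C\Delta)^i\,i\Delta\eta\le\eta$. Together with (12), this gives
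$$|D_j^{\widehat F_u}(x)-D_j^{F_u}(x)|\le\min(2^j\eta,\,C\Delta8^{-j})\le C2^{-j}\sqrt{\Delta\eta}.$$
Let $\widetilde f_u$ be defined by (4) with $F_u$ in place of $\widehat F_u$. Summing over $j$ gives
$$|\widehat f_u(x)-\widetilde f_u(x)|\le C\sqrt{\eta/\Delta}.$$

By Newton's formula, $\widetilde f_u(x)$ is the derivative at $0$ of the polynomial that interpolates $t\mapsto\varphi_u^t(x)$ at $0,\Delta,\dots,S\Delta$. This curve is holomorphic and bounded on a disc of fixed radius. The standard error formula for the derivative at an interpolation node, applied to each component, gives
$$|\widetilde f_u(x)-f_u(x)|\le C\,\frac{S!\,\Delta^S}{(S+1)!}\sup_{0\le t\le S\Delta}|\partial_t^{S+1}\varphi_u^t(x)|\le C(CS\Delta)^S\le e^{-\sqrt N}.$$
Adding the last two bounds proves the proposition. ■

## Appendix C. Proof of Theorem 6

### C.1 A Random Family of Systems

Take $T=1$, $x_0=0$, $\mathcal X=[-2,2]^d$, and let the reward be the first coordinate. Let $U=\{\pm e_1,\dots,\pm e_d\}$ and
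$$\pi_\alpha(\pm e_i)=\frac{1\pm\alpha_i}{2d},\qquad \alpha\in(-1,1)^d.$$
We observe the system $\dot y=u$ through an unknown change of coordinates. Let $(\xi_\beta)_{\beta\ne0}$ be independent standard Gaussian variables, and put
$$G(y):=\sum_{\beta\ne0}8^{-|\beta|}\xi_\beta y^\beta,\qquad H(y):=y+G(y)e_1.$$
Almost surely, the series converges on the open polydisc of radius $8$.

Let $\Gamma$ be the event that $|G|\le1/2$ and $|\nabla G|\le1/2$ on $[-4,4]^d$. It has positive probability. Indeed, a far tail of the series is small with high probability, and the finitely many remaining coefficients are independently small with positive probability.

On $\Gamma$, the first component of $H$ is strictly increasing in $y_1$. So $H$ is an analytic diffeomorphism from $(-4,4)^d$ onto a neighborhood of $\mathcal X$. The fields
$$f_u(x):=DH(H^{-1}(x))\,u$$
have relaxed trajectories in $H([-1,1]^d)\subset[-3/2,3/2]^d$. They satisfy (A1), with $k=d$. With $Y_n:=\Delta\sum_{i<n}u_i$, we have
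$$X_n=H(Y_n),\qquad \nabla V(\alpha)=\frac{e_1+\nabla G(\alpha/d)}{d}. \tag{13}$$
Outside $\Gamma$, we use (13) to define the data and the target.

If $d=1$, set $\alpha_0=0$. If $d\ge2$, draw $\alpha_0$ uniformly from $[-1/2,1/2]^d$, independently of $G$. In both cases, $\alpha_0$ and the word $w=(u_0,\dots,u_{N-1})$ are jointly independent of $G$.

### C.2 A Polynomial That the Data Do Not See

We claim that there is $\ell\le CN^{1/\kappa}\sqrt{\log N}$ with the following property. With probability at least $1-CN^{-2}$, a real polynomial $P=\sum_\beta P_\beta y^\beta$ of degree at most $\ell$, determined by $w$, satisfies
$$P(Y_n)=0\quad(0\le n\le N),\qquad \max_\beta|P_\beta|\le2^\ell,\qquad |\nabla P(\alpha_0/d)|\ge N^{-(2d+3)\ell}. \tag{14}$$

*The case $d=1$.* Put $R:=\lceil2\sqrt{N\log N}\rceil$. By Hoeffding's maximal inequality, $\max_n|Y_n|\le R\Delta$ with probability at least $1-2N^{-2}$. Take $\ell:=2R+1$ and
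$$P(y):=\prod_{|j|\le R}(y-j\Delta).$$
Since $|P'(0)|\ge N^{-2R}$, (14) holds for large $N$.

*The case $d\ge2$.* Put $\ell:=d\lfloor(N+1)^{1/d}\rfloor$. By counting dimensions, for each word $w$ there is a polynomial $P$ of degree at most $\ell$ that vanishes at $Y_0,\dots,Y_N$ and has $\max_\beta|P_\beta|=1$. Since $P(0)=0$, some $\partial_iP$ has a coefficient of modulus at least one.

The coefficients of a polynomial of degree at most $\ell$ are at most $C^\ell$ times its supremum on $[-1/2,1/2]^d$. So $Q(\alpha):=\partial_iP(\alpha/d)$ has supremum at least $C^{-\ell}$ on that cube. The Remez inequality of Brudnyi and Ganzburg (1973) states that, on a convex body of volume one,
$$\mathrm{vol}\{|Q|\le\eta\}\le4d\,(\eta/\sup|Q|)^{1/\ell}.$$
For each fixed $w$, the last condition in (14) therefore fails only on a set of parameters of volume at most $CN^{-2d-3}$.

It remains to account for the dependence between $w$ and $\alpha_0$. The probability $\mathbb P_\alpha(w)$ of a word depends only on the number of times each action occurs in it. There are at most $(N+1)^{2d}$ such count vectors, and the words with given counts have total probability at most one under each $\alpha$. Hence $\sum_w\sup_\alpha\mathbb P_\alpha(w)\le(N+1)^{2d}$. The probability that (14) fails is at most $C(N+1)^{2d}N^{-2d-3}$, which proves the claim.

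### C.3 Almost Sure Lower Bound

Condition on $\alpha_0$, on $w$ and on the seed of the estimator, and suppose that (14) holds. Put
$$\sigma:=\Big(\sum_\beta64^{|\beta|}P_\beta^2\Big)^{1/2}\le C^\ell.$$
Since $P(0)=0$, we can decompose $(\xi_\beta)_{\beta\ne0}$ along the unit vector $(8^{|\beta|}P_\beta/\sigma)_{\beta\ne0}$. This gives
$$G=G^\perp+\xi P/\sigma,$$
where $\xi$ is standard Gaussian and independent of $G^\perp$.

By (13) and (14), the observations do not depend on $\xi$. Given $G^\perp$, the estimate $g_N$ is therefore fixed, while $\nabla V(\alpha_0)$ is an affine function of $\xi$ whose slope has norm at least $N^{-C\ell}$.

Let $E_N$ be the event that $|g_N-\nabla V(\alpha_0)|\le\exp(-N^{1/\kappa}(\log N)^2)$. The Gaussian density is bounded, and $\ell\log N=o(N^{1/\kappa}(\log N)^2)$. So, for large $N$,
$$\mathbb P(E_N)\le CN^{-2}+N^{C\ell}\exp\big(-N^{1/\kappa}(\log N)^2\big)\le CN^{-2}.$$
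It follows that $\sum_N\mathbb P(E_N\,|\,G,\alpha_0)<\infty$ for almost every $(G,\alpha_0)$. Since $\mathbb P(\Gamma)>0$, we can fix such a pair for which $\Gamma$ holds. For this system and this parameter, the Borel-Cantelli lemma shows that almost surely only finitely many $E_N$ occur. ■
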